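# Decentralized Feedback Matches the Centralized Worst-Case Gain of Nonlinear Networks under Subsystem Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs in distributed model predictive control often assume a separable control Lyapunov function (CLF). This paper characterizes when one exists for neighbor-affine networks with globally Lipschitz dynamics, compact input sets and costs of quadratic growth. An adversary may exchange subsystems at every sampling instant, store them and perturb them slightly. Under fast sampling, a semiconcave separable CLF exists if and only if some centralized controller with unlimited memory has finite gain from inserted energy to cost. Static feedback from each subsystem's own state then approaches the optimal centralized gain. With small measurement noise, the same equivalence holds for CLFs with Lipschitz gradient. If subsystems cannot be stored and measurements are exact, own-state feedback with a shared random signal approaches the centralized gain in expectation. The results for exact measurements also hold in discrete time with feedback from neighboring states, where an example shows that the random signal cannot be replaced by a clock. Bounded terminal regions are covered by a shutdown option, whose trigger is the only network-wide decision.

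## 1 Introduction

Distributed model predictive control (DMPC) divides a network-wide optimal control problem among the subsystems, called agents. Much of its stability theory rests on a terminal cost that is both a control Lyapunov function (CLF) and separable, $V(x)=\sum_iV_i(x_i)$ [1, 2]. Under this hypothesis, Pierer von Esch, Völz and Graichen [1] establish stability of a sensitivity-based scheme for nonlinear continuous-time networks. They search for a quadratic $V$ by semidefinite programming, observe that separability shrinks the terminal region, and leave general existence conditions open. Recent schemes either assume nominal stability [3] or work with finite-step CLFs [4].

Without structural constraints, the existence question is settled. Asymptotic controllability is equivalent to the existence of a CLF [5], which can be taken semiconcave [6] and yields a sampled feedback [7]. Smooth CLFs correspond to robustness against measurement noise [8].

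For separable functions, sufficient conditions and counterexamples are known [9, 10], and separability is known to lead to distributed feedback [11, 12]. A sum of local functions also bounds the energy under plug-and-play operation [13, Corollary 4.4]. For linear systems, structured quadratic certificates become necessary under suitable time-varying uncertainty [14, 15].

The main obstacle to a converse theorem for nonlinear synthesis is nonconvexity. For a fixed feedback, the Lyapunov inequality is linear in $V$, so separation arguments like those for additive entropies [16] are available. In contrast, the average of two separable CLFs need not be a CLF. A centralized controller can also use its memory to coordinate agents in ways that no static feedback reproduces.

This contribution treats synthesis as a game in which an operator reassembles the network from exchangeable modules. Under the Lipschitz and growth conditions of Assumption 1, and with an arbitrarily small robustness margin, the following is shown.

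- If modules can be stored, three infima coincide under fast sampling: the gains of centralized controllers, of static decentralized feedbacks and of separable CLFs (Theorem 1).
- If modules cannot be stored and measurements are exact, decentralized feedback with a shared random signal approaches the centralized gain in expectation (Theorem 2).
- For exact measurements, both statements hold in discrete time with feedback from neighboring states (Theorem 3). An example separates the two regimes.

The results allow switching among networks of unbounded size, with one feedback map per agent type. On bounded regions, the decision to shut down uses the state of the whole network.

Several ideas are borrowed. The price iteration in Section 3 combines Blackwell's approachability argument [17] with backpressure prices [18]. Its closest finite-state precursor is the theorem that the opponent in a multi-dimensional energy game needs no memory [19]. The case without storage uses self-generating sets as in [20], and the regularizations are those of [7, 21].

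Section 2 states the problem and derives decentralized feedback from a separable CLF. Section 3 extracts separable prices from a centralized controller, and Section 4 proves the main theorems. Section 5 contains the example and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. A function $W$ is $\Lambda$-semiconcave if $W-\Lambda\|\cdot\|^2$ is concave. Its supergradients $\zeta$ at $x$ satisfy
$$W(x+z)\le W(x)+\zeta^{\mathsf T}z+\Lambda\|z\|^2\quad\text{for all }z.\tag{1}$$
They form the convex hull of the limiting gradients, i.e. of the limits of gradients at nearby points of differentiability [22, Chapter 3].

## 2 Problem statement and exchange game

### 2.1 System class and separable CLFs

As in [1], a network has finitely many agents with neighbor-affine dynamics and cost
$$\dot x_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad l(x,u)=\sum_i\Big(l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j)\Big),\tag{2}$$
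where $u\in\mathbb U=\prod_i\mathbb U_i$. The stacked functions are split into own and coupling parts,
$$f=f^{\rm o}(x,u)+f^{\rm c}(x),\qquad l=l^{\rm o}(x,u)+l^{\rm c}(x).$$
Each agent also has an energy $\alpha_i(x_i)\ge0$, for example $\|x_i\|^2$, and $\alpha=\sum_i\alpha_i$.

A *catalogue* is a finite or countable set of networks whose agents belong to finitely many types. Agents of one type share the state space and the data $\mathbb U_i,f_{ii},l_{ii},\alpha_i$. A function is *separable* if it has the form $\sum_iV_i(x_i)$ with $V_i$ depending only on the type of $i$. The setting of [1] is a single network in which every agent has its own type.

**Assumption 1.** The sets $\mathbb U_i$ are compact, all functions are continuous, and $l_{ii},l_{ij}\ge0$. There is $L\ge1$ such that, in every network of the catalogue and for all $x$ and $u\in\mathbb U$,

1. $f^{\rm o}(\cdot,u)$, $f^{\rm c}$, $\sqrt{l^{\rm o}(\cdot,u)}$, $\sqrt{l^{\rm c}}$ and $\sqrt\alpha$ are $L$-Lipschitz;
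2. $\max\{\|x\|,\|f(x,u)\|\}\le L\sqrt{l(x,u)}$ and $\|x\|\le L\sqrt{\alpha(x)}$;
3. $f^{\rm c}(0)=0$, $\alpha(0)=0$, and $l(0,u^0)=0$ for some $u^0\in\mathbb U$.

No convexity is required. Consider a single network with an equilibrium at the origin, $C^2$ data, nonnegative cost terms and the quadratic cost bounds of [1]. It satisfies Assumption 1 with $\alpha=\|x\|^2$ after a modification outside an arbitrarily large ball.

Let $\mathcal K_\Lambda$ be the set of separable functions whose components are $\Lambda$-semiconcave, nonnegative and zero at the origin. For $W\in\mathcal K_\Lambda$, inserting $z=-\zeta/(2\Lambda)$ into (1) gives
$$\|\zeta\|\le2\sqrt{\Lambda W(x)}.\tag{3}$$
Hence $\sqrt W$ is $\sqrt\Lambda$-Lipschitz and $W(x)\le\Lambda\|x\|^2$. By the Arzelà–Ascoli theorem, $\mathcal K_\Lambda$ is a compact metrizable space under locally uniform convergence of the components.

Fix a terminal level $\beta\in(0,\infty]$.

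**Definition 1.** A function $V$, belonging to $\mathcal K_\Lambda$ for some $\Lambda$, is a *separable CLF of gain* $\gamma$ if $V_i\le\gamma\alpha_i$ and, in every network,
$$\min_{u\in\mathbb U}\big[\nabla V(x)^{\mathsf T}f(x,u)+l(x,u)\big]\le0\tag{4}$$
at every point of differentiability in $\Omega=\{V<\beta\}$. It is called *smooth* if its components have globally Lipschitz gradients.

The terminal region $\Omega$ contains $\{\gamma\alpha<\beta\}$. Thus $\alpha$ prescribes a shape, and the gain determines a guaranteed size.

### 2.2 Exchange game

Fix a sampling time $h\in(0,1]$, a perturbation level $\delta\in(0,\frac12]$ and a noise level $\nu\in\{0,\delta\}$. For a measurable input $u:[0,h]\to\mathbb U$, let $\phi(x,u)$ be the state reached from $x$ at time $h$, and let $c(x,u)=\int_0^hl\,\mathrm d\tau$.

A *module* is a copy of an agent type together with a state. An operator starts with an empty stock of modules. Each round has four steps.

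1. The operator announces finitely many networks from the catalogue, with repetitions allowed, and a report $\hat x$ for each.
2. For each network, the controller chooses an *action*: an input $u$ or, if $\beta<\infty$, a shutdown.
3. The operator fills each network with modules of the required types whose stacked state satisfies $\|x-\hat x\|\le\nu\|\hat x\|$. Modules from the stock are free. A new module in state $a$ is charged $\alpha_i(a)$.
4. An input costs $c(x,u)$, and the operator selects a *successor* $y$ with $\|y-\phi(x,u)\|\le h\delta\|x\|$. A shutdown costs $\beta$ and has the successor $y=0$. The modules enter the stock in the states $y_i$.

In the game *with storage*, unused modules remain in the stock with unchanged states. In the game *without storage*, they are discarded. The latter describes agents that run continuously under switching interconnections and may join or leave.

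A *centralized controller* is an arbitrary function of the current announcement and the complete record of all earlier rounds. This includes DMPC with any horizon, optimizer and warm start. It has *gain* $\gamma\ge0$ if, for some constant $b$, every finite play satisfies
$$\text{total cost}\le\gamma\cdot\text{total charges}+b.\tag{5}$$
A controller is *static decentralized* if it holds the inputs $u_i=\kappa_i(\hat x_i)$, with one map per type, and decides on shutdown by a fixed function of $\hat x$. For $\beta=\infty$ it uses no communication at all.

A gain is *achievable* in a class of controllers if there is $\delta>0$ such that, for arbitrarily small $h$, some controller of the class has this gain. The infima of the achievable gains in the two classes are denoted by $\gamma_{\rm cen}$ and $\gamma_{\rm dec}$, with $\inf\emptyset=\infty$.

The analysis will also split a sampling step by means of
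$$F_u(x)=x+\int_0^hf^{\rm o}(x,u(\tau))\,\mathrm d\tau,\qquad G(x)=x+hf^{\rm c}(x),\qquad c^{\rm o}(x,u)=\int_0^hl^{\rm o}(x,u(\tau))\,\mathrm d\tau.$$

**Lemma 1.** Under Assumption 1 there is $C\ge1$, depending only on $L$, with the following properties, where $c=c(x,u)$ and $\phi=\phi(x,u)$.

(a) $\|\phi-x-\phi(y,u)+y\|\le Ch\|x-y\|$.

(b) $h(\|x\|^2+\|\phi\|^2)\le Cc$.

(c) If $\|y-x\|\le\theta\|x\|$, then $c(y,u)\ge(1-C\theta)c$.

(d) If $\sqrt W$ is $K$-Lipschitz, $W(0)=0$ and $\|y-\phi\|\le\varepsilon\sqrt{hc}$, then $|W(y)-W(\phi)|\le CK^2(\varepsilon+\varepsilon^2)c$. Every successor satisfies this distance bound with $\varepsilon=C\delta$.

(e) Both $F_u(G(x))$ and $G(F_u(x))$ lie within $Ch\sqrt{hc}$ of $\phi$. Both $hl^{\rm c}(x)+c^{\rm o}(G(x),u)$ and $c^{\rm o}(x,u)+hl^{\rm c}(F_u(x))$ differ from $c$ by at most $Chc$.

*Proof.* See Appendix A. ∎

### 2.3 Decentralized feedback from a separable CLF

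Let $V$ be a separable CLF. For each type and state $a$, choose a limiting gradient $\zeta_i(a)$ of $V_i$ and
$$\kappa_i(a)\in\operatorname*{arg\,min}_{u_i\in\mathbb U_i}\big[\zeta_i(a)^{\mathsf T}f_{ii}(a,u_i)+l_{ii}(a,u_i)\big].\tag{6}$$
The controller applies $u_i=\kappa_i(\hat x_i)$ if $V(\hat x)<\beta$ and shuts down otherwise.

**Proposition 1.** Let Assumption 1 hold and let $V$ have gain $\gamma$. Suppose that $\nu=0$ or that $V$ is smooth. For all sufficiently small $h$ and $\delta$, this controller has gain $\gamma/(1-O(h+\delta))$ with $b=0$, with or without storage. In the absence of exchanges and noise, $\Omega$ is invariant at the sampling instants and the origin is exponentially stable on $\Omega$.

*Proof.* Constants in this proof depend only on $L$ and $V$. Let $x\in\Omega$ and $u=\kappa(x)$. The stacked vector $\zeta=(\zeta_i(x_i))_i$ is a limit of gradients of $V$, so (4) holds with $\zeta$ in place of $\nabla V(x)$. The coupling terms do not contain the input. Hence (6) attains the minimum and
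$$\zeta^{\mathsf T}f(x,u)+l(x,u)\le0.\tag{7}$$
By (3), $l\le2L\sqrt{\Lambda V(x)}\sqrt l$, and therefore
$$\|x\|+\|f(x,u)\|+\sqrt{l(x,u)}\le C_1\sqrt{V(x)}\le C_2\|x\|.\tag{8}$$
Gronwall's inequality gives $\phi=x+hf(x,u)+O(h^2\|x\|)$ and $c=hl(x,u)+O(h^2\|x\|^2)$. By (1) and Lemma 1(b), (d), every successor satisfies
$$(1-C_3(h+\delta))\,c+V(y)\le V(x).\tag{9}$$
For $\nu=0$, a shutdown also satisfies (9), with $c=\beta$ and $y=0$.

Now let $V$ be smooth and $\nu=\delta$. If $V(\hat x)<\beta$, apply (7) and (8) at $\hat x$. At the true state, the left side of (7) is then at most $O(\delta\|x\|^2)$, and $\|f\|+\sqrt l=O(\|x\|)$. Thus (9) remains valid. If $V(\hat x)\ge\beta>V(x)$, then (8) yields
$$\sqrt\beta\le\sqrt{V(x)}+2\delta\sqrt\Lambda\|x\|\le(1+O(\delta))\sqrt{V(x)},$$
so (9) also holds for shutdowns.

Consider the sum of the $V_i$ over all modules. It starts at zero and is nonnegative. A purchase raises it by at most $\gamma$ times the charge, exchanging or discarding modules does not raise it, and operation lowers it according to (9). This proves the gain bound. Invariance and exponential decay follow from (8), (9) and Lemma 1(b). ∎

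In particular, the neighboring states that [1, Assumption 2] permits in the terminal controller are never needed.

## 3 Separable prices via inventories

The converse direction starts from a centralized controller of gain $\gamma>0$ for fixed $h,\delta,\nu$.

For $r\in\mathbb N$, consider the first $r$ networks of the catalogue, or all of them if there are fewer. Let $N$ bound their numbers of agents. The *grid* of a type consists of its states with coordinates in $r^{-1}\mathbb Z$ and norm at most $r$. Let $X$ be the finite set of states of these networks whose components all lie on the grids.

A *price table* $v$ assigns a value $v_i(a)\in[0,\gamma\alpha_i(a)]$ to every grid point of every type. It is extended by zero off the grids, and $v(x)=\sum_iv_i(x_i)$. The tables form a compact box $\mathcal B\subset\mathbb R^D$. The cost of an action $w$ is written $c(x,w)$.

### 3.1 Price iteration with storage

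The goal is a table with the following property for a given $\eta>0$.

> **(P)** For each considered network and each report $\hat x$, there is an action $w$ such that
> $$c(x,w)+v(y)\le v(x)+\eta\tag{10}$$
> for all $x\in X$ consistent with the report and all successors $y$.

The operator searches for such a table by lowering the prices of modules that accumulate in its stock. Let $s_i(a)$ count the stored modules of type $i$ at the grid point $a$.

**Algorithm 1: Price iteration.** Start with an empty stock and set $\lambda=\eta/(4N^2)$.

1. Set $v_i(a)=(\gamma\alpha_i(a)-\lambda s_i(a))_+$. If (P) holds, stop.
2. Announce one network and a report for which (P) fails, and obtain the controller's action.
3. Choose $x$ and $y$ violating (10). Take the modules for $x$ from the stock, buy those that are missing, and select the successor $y$.
4. Update $s$ and return to Step 1.

**Lemma 2.** Against any controller of gain $\gamma$ in the game with storage, Algorithm 1 stops after finitely many rounds. Hence a table with property (P) exists.

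*Proof.* See Appendix B. ∎

This lemma overcomes the nonconvexity. Whenever the current table fails, it fails for every action, so the controller's memory cannot prevent a violation.

### 3.2 Self-generating prices without storage

Without storage, inventories cannot be built up, and the single table is replaced by a family. For $v\in\mathcal B$ and $x\in X$, define
$$(\mathcal Tv)(x)=\inf_w\Big[c(x,w)+\max_yv(y)\Big],$$
where $y$ ranges over the successors. The map $\mathcal T$ is finite and Lipschitz on $\mathcal B$.

**Lemma 3.** Suppose that a controller has gain $\gamma$ in the game without storage and $\nu=0$. Then there is a nonempty compact set $\mathcal B_\infty\subset\mathcal B$ such that every $v\in\mathcal B_\infty$ admits a probability measure $\mu$ on $\mathcal B_\infty$ with
$$v(x)\ge\int(\mathcal Tv')(x)\,\mu(\mathrm dv')\quad\text{for all }x\in X.\tag{11}$$

*Proof.* See Appendix C. ∎

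## 4 Decentralization analysis under subsystem exchange

### 4.1 Preliminaries on regularization

Price tables can be arbitrarily irregular. The perturbation margin allows them to be regularized with a constant that is independent of the sampling time.

**Lemma 4.** Let Assumption 1 hold, let a centralized controller have gain $\gamma>0$, and let $\rho\in(0,1)$. There is $\Lambda$, depending only on $L,\gamma,\delta,\rho$, such that the following holds.

(a) With storage, there is $W\in\mathcal K_\Lambda$ with $W_i\le\gamma\alpha_i$ and the following property. For every network, every $\hat x\ne0$ with $W(\hat x)<\beta$, and every $\eta>0$, some input $u$ satisfies
$$\rho c(x,u)+W(\phi(x,u))\le W(x)+\eta\quad\text{whenever }\|x-\hat x\|\le\tfrac\nu2\|\hat x\|.\tag{12}$$

(b) Without storage and with $\nu=0$, there are a nonempty compact set $\mathcal F\subset\mathcal K_\Lambda$ and a Markov kernel $\Pi$ on $\mathcal F$. Every $W\in\mathcal F$ satisfies $W_i\le\gamma\alpha_i$ and, for every network and every $x$,
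$$W(x)\ge\int\min\Big\{\beta,\ \inf_u\big[\rho c(x,u)+W'(\phi(x,u))\big]\Big\}\,\Pi(W,\mathrm dW').\tag{13}$$

*Proof.* See Appendix D. ∎

### 4.2 Converse theorem with storage

**Theorem 1.** Let Assumption 1 hold and consider the game with storage.

(a) For exact measurements, $\nu=0$,
$$\gamma_{\rm cen}=\gamma_{\rm dec}=\inf\{\gamma:\text{a separable CLF of gain }\gamma\text{ exists}\}.$$

(b) For noisy measurements, $\nu=\delta$, the same equalities hold with smooth separable CLFs.

In each case, such a CLF exists if and only if $\gamma_{\rm cen}<\infty$. The values are unchanged if the operator may run only one network per round.

*Proof.* Clearly $\gamma_{\rm cen}\le\gamma_{\rm dec}$, and Proposition 1 bounds $\gamma_{\rm dec}$ by the infimum over CLFs. It remains to construct CLFs of gain arbitrarily close to any achievable centralized gain $\gamma>0$. The construction relies on Algorithm 1, which uses one network per round. This also proves the last assertion.

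*Step 1: The limit of fast sampling.* Fix $\rho\in(0,1)$. Lemma 4(a) gives functions $W^h$ in one set $\mathcal K_\Lambda$ along a sequence $h\to0$. Pass to a subsequence with $W^h\to W$. Then $W_i\le\gamma\alpha_i$.

Let $x\ne0$ be a point of differentiability of $W$. There is a $C^1$ function $\psi$ such that $W-\psi$ has a strict local minimum at $x$ and $\nabla\psi(x)=\nabla W(x)$ [22, Chapter 3]. Let $x^h$ minimize $W^h-\psi$ on a fixed small closed ball around $x$. Then $x^h\to x$.

Suppose that inputs $u^h$ satisfy
$$\rho c(x^h,u^h)+W^h(\phi(x^h,u^h))\le W^h(x^h)+h^2.\tag{14}$$
Since $\mathbb U$ is compact, $\phi(x^h,u^h)-x^h=O(h)$. Minimality of $x^h$ therefore gives, for small $h$,
$$\rho c(x^h,u^h)+\psi(\phi(x^h,u^h))-\psi(x^h)\le h^2.$$
Let $\mu_h$ be the distribution of $u^h(\tau)$ for $\tau$ uniform on $[0,h]$. Dividing by $h$ shows that every weak limit point $\mu$ of these measures satisfies
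$$\int\big[\nabla W(x)^{\mathsf T}f(x,u)+\rho l(x,u)\big]\,\mu(\mathrm du)\le0.\tag{15}$$

*Step 2: Exact measurements.* If $W(x)<\beta$, Lemma 4(a) with $\hat x=x^h$ supplies (14). Hence the integrand in (15) is nonpositive for some $u$. At $x=0$, the input $u^0$ has this property. Since $\{W/\rho<\beta\}\subset\{W<\beta\}$, the function $W/\rho$ is a separable CLF of gain $\gamma/\rho$. Letting $\rho\to1$ proves (a).

*Step 3: Noisy measurements.* Fix $\hat x\ne0$ with $W(\hat x)<\beta$. Take $u^h$ from Lemma 4(a) for this $\hat x$ and $\eta=h^2$, and fix a limit point $\mu$. Step 1 gives (15) with the same $\mu$ at every point of differentiability in the open ball $\|x-\hat x\|<\frac\delta2\|\hat x\|$.

The inequality is affine in the gradient. By taking limits and convex combinations, it extends to all supergradients at all points $z$ of this ball. Consequently,
$$\min_u\big[\zeta^{\mathsf T}f(z,u)+\rho l(z,u)\big]\le0\quad\text{for every supergradient }\zeta\text{ of }W\text{ at }z.\tag{16}$$

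For $0<\vartheta<\delta/4$, define the separable function $U$ by
$$U_i(a)=\max_{z_i}\Big[W_i(z_i)-\frac\Lambda\vartheta\|z_i-a\|^2\Big].$$
Up to a rescaling of its argument, $U_i+\frac\Lambda\vartheta\|\cdot\|^2$ is the convex conjugate of the strongly convex function $\frac\Lambda\vartheta\|\cdot\|^2-W_i$. Hence $U_i$ has a Lipschitz gradient. Moreover, $\nabla U_i(a)=\frac{2\Lambda}\vartheta(z_i-a)$ is a supergradient of $W_i$ at the maximizer $z_i$. By (3), $\|z_i-a\|\le\vartheta\|z_i\|$, so
$$\|z_i-a\|\le2\vartheta\|a\|,\qquad W_i(a)\le U_i(a)\le W_i(z_i)\le(1+O(\vartheta))\gamma\alpha_i(a).$$

If $U(\hat x)<\beta$ and $\hat x\ne0$, then (16) applies to the stacked maximizer $z$ and $\zeta=\nabla U(\hat x)$. Here $\|\zeta\|\le4\Lambda\|\hat x\|$. By Assumption 1, replacing $z$ by $\hat x$ changes the bracket by $O(\vartheta)\,l(\hat x,u)$, with a constant depending only on $L$ and $\Lambda$.

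Thus $U$ satisfies (4) with $l$ replaced by $\rho'l$, where $\rho'=\rho-O(\vartheta)\le\rho$. The function $U/\rho'$ is a smooth separable CLF. Its gain tends to $\gamma$ as first $\vartheta\to0$ and then $\rho\to1$. ∎

**Remark 1.** Part (b) and the feedback (6) provide the terminal ingredients of [1], with a Lipschitz gradient in place of $C^2$ regularity. In this regularity class, assuming a separable terminal CLF is equivalent to assuming finite gain under exchange, storage and noise. DMPC may improve nominal performance over (6), but it cannot improve the optimal worst-case gain in this game.

### 4.3 Shared randomness without storage

**Theorem 2.** Let Assumption 1 hold and consider the game without storage, with $\nu=0$. For every $\gamma'>\gamma_{\rm cen}$ there is a perturbation level $\delta'>0$ such that the following holds for arbitrarily small $h$.

There are a Markov chain $(W_k)$, generated independently of the networks, and maps $\kappa_i$, one per type. In round $k$, each agent applies the input signal
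$$u_i=\kappa_i(W_k,x_i).$$
If $\beta<\infty$, shutdown is decided from $(W_k,W_{k+1},x)$. Over any fixed number of rounds,
$$\mathbb E[\text{total cost}]\le\gamma'\,\mathbb E[\text{total charges}]\tag{17}$$
for every measurable operator strategy that learns $W_{k+1}$ only after its announcement in round $k$.

*Proof.* Choose an achievable $\gamma>0$ and $\rho<1$ with $\gamma/\rho<\gamma'$. Take $\Lambda,\mathcal F,\Pi$ from Lemma 4(b). Constants below depend on $L,\gamma,\Lambda$, but not on $h$.

The minimizing input in (13) may depend on the neighbors. This dependence is removed by reversing the order of the own step and the coupling step. By Lemma 1(d), (e), there is $\rho_1=\rho-O(h)\le\rho$ such that, for all $W'\in\mathcal F$,
$$\rho c(x,u)+W'(\phi(x,u))\ge\rho_1\big[hl^{\rm c}(x)+c^{\rm o}(G(x),u)\big]+W'(F_u(G(x))).$$
For $W\in\mathcal F$, define
$$\widetilde W(x)=\min_u\big[\rho_1c^{\rm o}(x,u)+W(F_u(x))\big].\tag{18}$$

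This minimization separates over the agents. For each agent it ranges over the convex hull of the compact set $(f_{ii},l_{ii})(x_i,\mathbb U_i)$. It therefore has a piecewise constant minimizer $\kappa_i(W,x_i)$, which can be chosen Borel in its arguments. The function $\widetilde W$ is separable. Its square root is Lipschitz uniformly in $h$ and $W$, because this holds for each fixed input in (18). The input $u^0$ gives $\widetilde W_i\le(\gamma+O(h))\alpha_i$.

Now (13) implies, for every $z$,
$$W(z)\ge\int\min\big\{\beta,\ \rho_1hl^{\rm c}(z)+\widetilde W'(G(z))\big\}\,\Pi(W,\mathrm dW').$$
Take $u=\kappa(W,x)$ and $z=F_u(x)$, and add $\rho_1c^{\rm o}(x,u)\ge0$ to both sides. A second application of Lemma 1(d), (e) gives, with $\rho_2=\rho-O(h)\le\rho$,
$$\widetilde W(x)\ge\int\min\big\{\beta,\ \rho_2c(x,u)+\widetilde W'(\phi(x,u))\big\}\,\Pi(W,\mathrm dW').\tag{19}$$

Run the chain with kernel $\Pi$ from any initial point. Shut a network down exactly when the minimum in (19), evaluated at $W=W_k$ and $W'=W_{k+1}$, equals $\beta$. By Lemma 1(d), the incurred cost $c$ and any successor $y$ are such that $\rho_3c+\widetilde W_{k+1}(y)$ is at most this minimum, where $\rho_3=\rho-O(h+\delta')\le\rho$.

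Let $S_k$ be the sum of the components of $\widetilde W_k$ over the stock at the start of round $k$. The sum of $\widetilde W_k(x)$ over the announced networks is at most $S_k$ plus $\gamma+O(h)$ times the charges of this round. Conditioning on the announcement and using (19) yields
$$\mathbb E[\rho_3\,\text{cost}_k+S_{k+1}]\le\mathbb E[S_k+(\gamma+O(h))\,\text{charges}_k].$$
Since $S_0=0$ and $S_k\ge0$, induction gives (17) for small $h$ and $\delta'$. ∎

The chain carries no information about the plant. All agents can generate it from a random sequence shared in advance.

### 4.4 Discrete-time networks

For $x^+=f(x,u)$, define the game with $h=1$, $\phi=f$, $c=l$ and $u\in\mathbb U$. A gain is achievable if a controller has it for some $\delta>0$. In Definition 1, replace (4) by
$$\min_u\big[l(x,u)+V(f(x,u))\big]\le V(x),\qquad x\in\Omega.\tag{20}$$

**Theorem 3.** Let Assumption 1 hold for a discrete-time catalogue, and let $\nu=0$.

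(a) With storage, $\gamma_{\rm cen}$ equals the infimal gain of separable CLFs. It also equals the infimal gain of static feedbacks $u_i=\kappa_i(x_i,f_i^{\rm c}(x))$ with a static shutdown rule.

(b) Without storage, the conclusion (17) of Theorem 2 holds with inputs $u_i=\kappa_i(W_{k+1},x_i,f_i^{\rm c}(x))$.

*Proof.* Lemma 1(a)–(d) follows directly from Assumption 1 in this setting. Lemmas 2–4 therefore hold with the same proofs.

For (a), let $\eta\to0$ in (12). Then $W/\rho$ satisfies (20). Conversely, the minimization in (20) separates over the agents and needs only $x_i$ and $f_i^{\rm c}(x)$. By Lemma 1(d), its minimizer satisfies $(1-O(\delta))c+V(y)\le V(x)$ on $\Omega$. Shut down outside $\Omega$ and sum over all modules as in Proposition 1.

For (b), let each agent minimize $\rho l_{ii}+W_{k+1,i}(f_i)$. The stacked input attains the inner infimum in (13) for $W'=W_{k+1}$. The shutdown rule and the summation in the proof of Theorem 2 now apply, with (13) in place of (19) and $W_k$ in place of $\widetilde W_k$. ∎

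## 5 Analytical evaluation

The following discrete-time network shows that storage and randomness both matter. It has two agents of different types, with states $x_i=(p_i,q_i)\in\mathbb R^2$, inputs $u_i\in\{-1,1\}$, and
$$p_i^+=0,\qquad q_i^+=u_i|p_i|,\qquad l=\varepsilon\|x\|^2+\sum_i(u_ip_i)_+^2+4g(q_1,q_2)^2.$$
Here $0<\varepsilon<\frac14$, and $g$ is the distance to the set $\{q_1q_2\ge0\}$. Take $\alpha_i=p_i^2+10q_i^2$, $\beta=\infty$ and $\nu=0$. Assumption 1 holds, and $g^2\le\sum_i(-\sigma q_i)_+^2$ for each sign $\sigma$.

### 5.1 Gain with storage

For each $\sigma\in\{-1,1\}$, the components
$$V_i^\sigma=(\sigma p_i)_+^2+2\varepsilon p_i^2+\varepsilon q_i^2+4(-\sigma q_i)_+^2$$
satisfy (20) with $u_1=u_2=\sigma$. They define a CLF of gain $1+2\varepsilon$.

No separable CLF has gain below one. Indeed, (20) implies $V_1(0,\sigma)+V_2(0,-\sigma)\ge4$ for both signs. Call $\sigma$ *expensive* for agent $i$ if $V_i(0,\sigma)\ge2$. Either one agent has two expensive signs, or each agent has exactly one. For $p_i=\pm1$ and $q_i=0$, (20) gives
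$$2\gamma\ge\sum_i\min_{u_i}\big[(u_ip_i)_+^2+V_i(0,u_i)\big].$$
In the first case, the right side is at least two. In the second case, it is at least two when each $p_i$ is opposite to the expensive sign. By Theorem 3(a),
$$1\le\gamma_{\rm cen}\le1+2\varepsilon.$$

The average of $V^{+1}$ and $V^{-1}$ is bounded by $(\frac12+2\varepsilon)\alpha$ and therefore is not a CLF. Thus the set of separable CLFs is not convex.

### 5.2 Gain without storage

Define
$$W_i^\sigma=(\tfrac12+2\varepsilon)p_i^2+\varepsilon q_i^2+4(-\sigma q_i)_+^2\le(\tfrac12+2\varepsilon)\alpha_i.$$
With $u^{\sigma'}=(\sigma',\sigma')$, substitution shows that
$$W^\sigma(x)\ge\frac12\sum_{\sigma'=\pm1}\big[l(x,u^{\sigma'})+W^{\sigma'}(f(x,u^{\sigma'}))\big].$$
A centralized controller can choose in each round the sign with the smaller total over all running networks. Summation and Lemma 1(d) give
$$\gamma_{\rm cen}\le\tfrac12+2\varepsilon<1.$$
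A shared fair coin gives the same bound in expectation.

A clock cannot replace the coin. Consider any deterministic feedback $u=\kappa(k,x)$ used in all copies of the network, and its values in round $k$ at the four states with $p_i=\pm1$ and $q_i=0$.

- Suppose $\kappa_1(k,x)\ne\kappa_2(k,x')$ for two of these states, possibly equal. The operator buys both networks for a charge of four. In the next round it combines the two disagreeing modules, at a cost of at least four.
- Otherwise all inputs equal one sign $\sigma$. The operator buys the state with $p_1=p_2=\sigma$, for a charge of two and a cost of at least two.

Repeating this strategy excludes every gain below one.

## 6 Conclusion

For Lipschitz neighbor-affine networks with costs of quadratic growth, separable CLFs characterize finite gain under fast, slightly perturbed subsystem exchange with storage. In this game, memory and communication in the computation of the inputs do not lower the optimal gain. Without storage and with exact measurements, a shared random signal recovers the centralized gain in expectation. The discrete-time example shows that it can be indispensable.

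The constructions use grids and global minimization, so they are not efficient design algorithms. Tractable versions for specific system classes, $C^2$ regularity and costs without quadratic growth remain open.

## Appendix A: Proof of Lemma 1

Let $x(\tau)$ be the trajectory from $x$ and put $R=\sqrt{c/h}$. Assumption 1 and the Cauchy–Schwarz inequality give $\int_0^h\|f\|\,\mathrm d\tau\le LhR$. At some time $l\le R^2$, and then $\|x(\tau)\|\le LR$. Hence
$$\|x(\tau)-x\|\le LhR,\qquad\|x(\tau)\|\le2LR\qquad\text{for all }\tau\in[0,h].\tag{21}$$
This proves (b).

By Gronwall's inequality, trajectories from $x$ and $y$ with the same input differ by at most $e^{2L}\|x-y\|$. Integration gives (a). Since $\sqrt c$ is the $L^2$ norm of $(\sqrt{l^{\rm o}},\sqrt{l^{\rm c}})$ along the trajectory,
$$\big|\sqrt{c(x,u)}-\sqrt{c(y,u)}\big|=O(\sqrt h\,\|x-y\|).$$
Together with (b), this gives (c). Statement (d) follows from (b) and
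$$|W(y)-W(\phi)|\le K^2\|y-\phi\|\,(2\|\phi\|+\|y-\phi\|).$$

For (e), the bounds (21) and the Lipschitz conditions place $x(\tau)$, $G(x)$ and $F_u(x)$ within $O(hR)$ of $x$. The split states and costs arise from the integrals defining $\phi$ and $c$ by replacing $x(\tau)$ with $x$, $G(x)$ or $F_u(x)$. The states therefore change by $O(h^2R)=O(h\sqrt{hc})$. The square roots of the costs change by $O(h^{3/2}R)=O(h\sqrt c)$. ∎

## Appendix B: Proof of Lemma 2

Define the potential
$$\Phi(s)=\sum_{i,a}\ \sum_{j=1}^{s_i(a)}\big(\gamma\alpha_i(a)-\lambda j\big)_+,$$
where the outer sum runs over all types and grid points. This sum is finite, so $0\le\Phi\le\Phi_{\max}<\infty$.

In one round, install and return the modules one at a time. Every count stays within $N$ of its value at the start of the round.

Installing a module in state $a$ either lowers $\Phi$ or, if the current count is zero, incurs the weighted charge $\gamma\alpha_i(a)$. In both cases the amount is at most $v_i(a)+\lambda N$. Returning a module in state $a$ raises $\Phi$ by at least $v_i(a)-\lambda N$. This also holds off the grid, where $v_i(a)=0$.

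Because (10) is violated, each round satisfies
$$\text{cost}-\gamma\cdot\text{charges}+\Delta\Phi\ \ge\ c(x,w)+v(y)-v(x)-2\lambda N^2\ >\ \eta/2.$$
After $k$ rounds, (5) implies $k\eta/2\le b+\Phi_{\max}$. Hence the algorithm stops. ∎

## Appendix C: Proof of Lemma 3

Two standard results are used.

- *Minimax theorem* [23]: a minimum over a compact convex set commutes with a supremum over a convex set if the objective is continuous and affine in each variable.
- *Shapley–Folkman lemma* [24]: every point of $\operatorname{conv}\sum_mY_m\subset\mathbb R^D$ is a sum of points of the sets $\operatorname{conv}Y_m$, all but at most $D$ of which lie in $Y_m$.

Set $\mathcal B_0=\mathcal B$ and
$$\mathcal B_{k+1}=\{v\in\mathcal B:\ v\ge g\text{ on }X\text{ for some }g\in\operatorname{conv}\mathcal T\mathcal B_k\}.$$
These sets are convex, compact and decreasing. For a vector $s\in\mathbb N_0^D$ of stock counts, let $\Psi_k(s)=\min_{v\in\mathcal B_k}\langle v,s\rangle$, with value $\infty$ if $\mathcal B_k$ is empty.

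*Claim.* There is a constant $B$ with the following property for $k=0$ and for every $k$ with $\mathcal B_{k-1}\ne\emptyset$. Given a stock $s$ and a real $t<\Psi_k(s)$, the operator can force in $k$ rounds
$$\text{cost}-\gamma\cdot\text{charges}\ge t-kB.$$

For $k=0$ this holds because $\Psi_0=0$. For the induction step, let $\mathcal B_k\ne\emptyset$. For $\pi\in\mathbb R_+^X$, let $M\pi$ count the modules needed to run $\pi(x)$ networks in each state $x$. The minimax theorem gives
$$\begin{aligned}\Psi_{k+1}(s)&=\min_{v\in\mathcal B,\ g\in\operatorname{conv}\mathcal T\mathcal B_k}\ \sup_{\pi\ge0}\big[\langle v,s-M\pi\rangle+\langle\pi,g\rangle\big]\\&=\sup_{\pi\ge0}\Big[\min_{v\in\mathcal B_k}\langle\pi,\mathcal Tv\rangle-\gamma\langle\alpha,(M\pi-s)_+\rangle\Big].\end{aligned}$$
Choose $\pi$ with objective greater than $t$ and round it down to integers. This loses at most $B_1=\sum_{x\in X}\max_{v\in\mathcal B}(\mathcal Tv)(x)$. The operator announces these networks and buys the missing modules.

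Let $c_m$ be the cost of the action chosen for network $m$. Let $Y_m$ be the finite set of count vectors of its possible successors, counting only modules on the grids. By the definition of $\mathcal T$ and the minimax theorem,
$$\min_{v\in\mathcal B_k}\langle\pi,\mathcal Tv\rangle\le\sum_mc_m+\max_{\bar s\in\operatorname{conv}\sum_mY_m}\ \min_{v\in\mathcal B_k}\langle v,\bar s\rangle.$$
Apply the Shapley–Folkman lemma to a maximizer and replace its exceptional summands by arbitrary elements of the sets $Y_m$. This yields successors whose stock $s'$ satisfies
$$\sum_mc_m+\Psi_k(s')\ge\min_{v\in\mathcal B_k}\langle\pi,\mathcal Tv\rangle-B_2,$$
where $B_2$ is $DN$ times the largest value of $\gamma\alpha_i$ on the grids. Now use the induction hypothesis with the target $\Psi_k(s')-1$. The claim follows with $B=B_1+B_2+1$.

If some $\mathcal B_k$ were empty, the claim for the first such $k$ and $s=0$ would contradict (5). Hence $\mathcal B_\infty=\bigcap_k\mathcal B_k$ is nonempty. Every $v\in\mathcal B_\infty$ satisfies (11) with a measure on $\mathcal B_k$, for each $k$. A weak limit point of these measures is supported on $\mathcal B_\infty$ and still satisfies (11), since $\mathcal T$ is continuous. ∎

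## Appendix D: Proof of Lemma 4

With $C$ from Lemma 1, set
$$\theta=\frac{\min\{\delta,1-\rho\}}{8C},\qquad\Lambda=\frac{\gamma L^2}{\theta^2}.$$
For a table $v$ of resolution $r$, define its envelope by
$$\bar v_i(a)=\min_{a'\text{ on the grid}}\big[v_i(a')+\Lambda\|a-a'\|^2\big].$$
Then $\bar v\in\mathcal K_\Lambda$, and $\bar v_i\le\gamma\alpha_i+o(1)$ locally uniformly as $r\to\infty$.

*Transfer estimate.* Fix a network. The following estimates hold for large $r$, uniformly over tables, inputs and $x$ in a compact set that excludes the origin.

Let $y=y(x)\in X$ attain the minimum defining $\bar v(x)$. Then
$$\Lambda\|x-y\|^2\le\bar v(x)\le\gamma L^2\|x\|^2+o(1).$$
Hence $\|x-y\|\le2\theta\|x\|$ and $\|y\|\ge\|x\|/2$.

For an input $u$, let $y'$ be a grid state nearest to $y+\phi(x,u)-x$. Lemma 1(a) gives
$$\|y'-\phi(y,u)\|\le\tfrac14h\delta\|x\|+o(1)\le h\delta\|y\|,$$
so $y'$ is a successor of $(y,u)$. For any second table $v'$,
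$$\bar v'(\phi(x,u))\le v'(y')+\Lambda\|x-y\|^2+o(1).$$
Lemma 1(c) gives $c(y,u)\ge\rho c(x,u)$. Combining these bounds yields
$$\rho c(x,u)+\bar v'(\phi(x,u))-\bar v(x)\le c(y,u)+v'(y')-v(y)+o(1).\tag{22}$$

*Proof of (a).* Let $v^r$ satisfy (P) with tolerance $1/r$, as provided by Lemma 2. Along a subsequence, $\bar v^r\to W\in\mathcal K_\Lambda$, and $W_i\le\gamma\alpha_i$.

Fix $\hat x\ne0$ with $W(\hat x)<\beta$. If $\nu=0$, take the action from (P) for the report $y(\hat x)$. If $\nu=\delta$, take the action for the report $\hat x$. In the latter case, every $x$ in (12) satisfies
$$\|y(x)-\hat x\|\le\big(\tfrac\delta2+\tfrac52\theta\big)\|\hat x\|\le\delta\|\hat x\|.$$
In both cases, (10) therefore holds at all required points $y(x)$.

For large $r$ the action is not a shutdown, since that would imply
$$\beta\le v^r(y(\hat x))+1/r\le\bar v^r(\hat x)+1/r.$$
Apply (22) with $v=v'=v^r$. For sufficiently large $r$, locally uniform convergence gives (12).

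*Proof of (b).* Let $\mathcal F_r$ be the set of envelopes of the tables from Lemma 3, and put
$$\mathcal F=\bigcap_{R}\overline{\bigcup_{r\ge R}\mathcal F_r}.$$
This set is nonempty and compact, and its members satisfy $W_i\le\gamma\alpha_i$. Denote the integrand in (13) by $(\mathcal SW')(x)$. It is continuous in $W'$, because $\phi(x,\cdot)$ is bounded.

Let $W\in\mathcal F$ be the limit of envelopes $\bar v^r\in\mathcal F_r$ along a subsequence, and let $\mu_r$ be the associated measures in (11). For $x\ne0$, estimate (22) gives
$$(\mathcal S\bar v')(x)\le(\mathcal Tv')(y)+\bar v^r(x)-v^r(y)+o(1).$$
The shutdown action is covered here because $\bar v^r(x)\ge v^r(y)$. Integration and (11) yield
$$\int(\mathcal S\bar v')(x)\,\mu_r(\mathrm dv')\le\bar v^r(x)+o(1).$$

The images of the $\mu_r$ under the envelope map have a weak limit point $\mu$, which is supported on $\mathcal F$. Thus $\int(\mathcal SW')(x)\,\mu(\mathrm dW')\le W(x)$ for every network and every $x\ne0$. At $x=0$ both sides vanish.

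The pairs $(W,\mu)$ satisfying all these inequalities form a compact subset of a product of compact metric spaces, with a nonempty section over every $W\in\mathcal F$. Such a set has a Borel selector, which is the required kernel $\Pi$. ∎
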